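# Guaranteed Verdicts for Monitoring Data-aware Properties with Polynomial Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

An anticipatory monitor reports whether the truth value of a property can still change. If the monitored system runs on a database that is only partly known, the established semantics answers yes as soon as *some* completion of the database allows a change. We ask whether *every* sufficiently large completion that obeys given integrity constraints does.

We prove this decidable for quantifier-free LTL$_f$ properties over databases with acyclic foreign keys and real-valued columns. The monitored variables range over rows, the integrity constraints are universal, and largeness is specified by a sequence or tree pattern. Polynomial arithmetic is unrestricted and bounded lookback is not required, although the established verdict is undecidable in this class already for linear arithmetic.

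The core result effectively eliminates, over the real field, the quantifier "there are arbitrarily long sequences of vectors all of whose increasing $k$-tuples satisfy $\Phi$", and its analogue for trees of fixed depth. In particular, Erdős–Szekeres-type statements about semialgebraic predicates are decidable in every dimension. Bukh and Matoušek proved this for dimension one.

## 1 Introduction

Autonomous agents and business processes are often deployed without a model that could be verified in advance. They can still be checked while they run. An *anticipatory* monitor considers both the observed trace and its possible futures. It thereby separates a permanent violation (PV) from a current violation (CV) that can be repaired, and permanent satisfaction (PS) from current satisfaction (CS) [Bauer et al., 2010].

Gianola, Montali and Winkler [2026] extend this task to properties that refer to a read-only database. Their monitor knows a part $M$ of the database, and a continuation may extend $M$. A permanent verdict is then correct whatever the unseen data are. A current verdict may depend on data that do not exist.

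**Example 1.** An agent keeps a bookmarked ticket $b$. Each new bookmark must be cheaper than the last, and the search must eventually reach a step that saves less than one percent. With $\lhd b$ denoting the previous value of $b$, this is

$$\psi=\mathsf X_w\mathsf G\,\big(\mathit{price}(b)<\mathit{price}(\lhd b)\big)\ \wedge\ \mathsf X\mathsf F\,\big(100\,\mathit{price}(b)>99\,\mathit{price}(\lhd b)\big).$$

Assume that all prices are at least 10 and that only bookmarked tickets have been seen. The traces with prices $90,70$ and $90,70,40$ both receive the verdict CV, because there might be tickets priced $69.9$ and $39.9$.

The agent cannot create such tickets. To decide whether to let it continue, one needs to know whether a repair exists in the actual database. What is typically known about that database is that it obeys integrity constraints and contains many rows of certain kinds.

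**Example 2.** Suppose there are $N$ tickets with distinct prices below 50. If $N\ge162$, two of these prices are within one percent of each other, since $50\cdot0.99^{161}<10$. So the trace $90,70$ can be repaired in every such database.

For $90,70,40$ no $N$ suffices, as all $N$ prices might lie between 40 and 50. If prices are only known to be positive, even the first trace loses its guarantee: the prices might be $32,16,8,\dots$

We call a current verdict *guaranteed* if it is correct in all sufficiently large databases that meet the assumptions. A guarantee can be confirmed by trying $N=1,2,\dots$ The difficulty is to refute one, which requires bad databases of every size. Already for a single table, this includes deciding statements such as "every large enough planar point set in general position contains $n$ points in convex position, for each $n$".

We make four contributions. (1) We define guaranteed verdicts. (2) We give an effective elimination, over the reals, of a Ramsey quantifier for arbitrarily large sequences and trees of vectors (Thm. 7). This makes semialgebraic Erdős–Szekeres statements decidable in all dimensions (Cor. 13). (3) We decide guarantees, and compute the least sufficient $N$, for quantifier-free properties with polynomial arithmetic, row variables, acyclic keys and universal constraints (Thm. 16). (4) We show that allowing cyclic keys or real-valued variables makes guarantees undecidable. The original verdict remains unsolvable for our class (Sec. 5).

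**Related work.** Anticipatory monitoring with linear arithmetic is unsolvable [Felli et al., 2023]. The solvable classes with arithmetic in [Gianola et al., 2026] use monotonicity constraints or bounded lookback. The later termination results of Winkler et al. [2026] require the iterated conditions to be monotonicity or periodicity constraints. Verification over all databases [Bojańczyk et al., 2013] gives the database and the run the same quantifier. We alternate the two, in the spirit of certain answers [Imieliński and Lipski, 1984].

Ramsey [1930] decided whether a universal relational sentence has arbitrarily large models. Our Thm. 14 extends this to real-valued columns. Benedikt and Libkin [2000] use Ramsey arguments to reduce arithmetic to order in database queries.

The closest result to Thm. 7 is the decision procedure of Bukh and Matoušek [2014] for sequences of real numbers. To our knowledge, the case of vectors had remained open. Ramsey quantifiers asserting an *infinite* homogeneous set were studied by Cowles [1979] for Archimedean real closed fields, and by Bergsträßer et al. [2024] for binary relations on vectors in linear arithmetic. Ours is a different quantifier: the condition $x_i>x_j+1>0$ for $i<j$ has arbitrarily long real solutions, but no infinite one.

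Three ingredients have earlier relatives. Lem. 9 is a valued-field form of the fact that long vector sequences contain subsequences that grow rapidly in suitable coordinates [Pór, 2018]. Lem. 12 is in the spirit of Rosenthal's [1984] description of indiscernibles in ordered groups. That valuations map semialgebraic sets to piecewise linear ones is familiar from tropical geometry [Alessandrini, 2013].

## 2 Preliminaries

**Databases.** A *schema* has finitely many row sorts, together with finitely many:

- constants and relations on the row sorts;
- *keys*, which are unary functions between row sorts;
- *columns*, which are unary functions from row sorts to $\mathbb R$.

A *database* interprets these symbols with finite nonempty row sorts. We write $M\subseteq D$ if $M$ is a substructure of $D$. An *atom* is a relation atom, an equality of row terms, or a polynomial equation or inequality over column terms with rational coefficients. An *integrity constraint* is a sentence $\forall\bar z\,\chi_0$, where $\bar z$ are row variables and $\chi_0$ is a Boolean combination of atoms.

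**Properties.** Fix a finite set $V$ of data variables. A *property* is an LTL$_f$ formula whose propositions are atoms over $V$ and the previous values $\lhd V$. A *trace* $\tau$ consists of a database $M$ and a finite nonempty sequence of assignments of $V$ in $M$. Satisfaction is as in [Gianola et al., 2026]. In particular, atoms containing $\lhd$ are false at the first instant.

For each property $\psi$ one can compute a DFA $\mathcal A_\psi$ that reads the set of true atoms at each instant and accepts iff the trace satisfies $\psi$ [De Giacomo and Vardi, 2013]. Except in Sec. 5, we assume the following.

**Assumptions 3.** (a) The directed graph that the keys form on the row sorts is acyclic. (b) Every variable in $V$ has a row sort.

Both hold for the ticketing example of Gianola et al.

**Trees and patterns.** Fix $h\ge0$. A *node* is a sequence of at most $h$ rationals, and its *depth* is its length. The empty sequence is the *root*. Let $T_{\mathbb Q}$ be the set of all nodes, and $T_N$ the set of those with entries in $\{1,\dots,N\}$.

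Two tuples of nodes have the same *shape* if they agree on depths, on the lengths of pairwise longest common prefixes, and on lexicographic comparisons. Equivalently, one is mapped to the other by an automorphism of $T_{\mathbb Q}$ with its prefix and lexicographic orders. Tuples of a given length have finitely many shapes. A *copy of $T_k$* is a tuple with the shape of $T_k$, listed lexicographically. For $N\ge k$, any $k$ nodes of $T_N$ lie in a copy of $T_k$ inside $T_N$.

**Definition 4.** A *pattern* is a formula $\Phi((x_s)_{s\in T_k})$, where $x_s$ is a tuple of variables whose length and sorts depend only on the depth of $s$. An *$N$-solution* is a family $(a_s)_{s\in T_N}$ that satisfies $\Phi$ on every copy of $T_k$ in $T_N$. A *full solution* is defined in the same way over $T_{\mathbb Q}$. The pattern is *unbounded* in a structure if it has an $N$-solution there for every $N$.

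For $h=1$, a solution is a sequence whose increasing $k$-tuples satisfy $\Phi$, possibly with shared values at the root. Ex. 2 uses the pattern $\mathit{price}(z_1)<\mathit{price}(z_2)<50$. With $h=2$ one can require $N$ concerts that each have $N$ differently priced tickets.

**Monitoring.** Let $\tau$ have database $M$, and let $D\supseteq M$. A *flip in $D$* is a finite sequence of assignments in $D$ which, appended to $\tau$, changes the truth value of $\psi$. If $D$ is the actual database, the correct verdict is current (CS or CV) exactly when $D$ admits a flip. The verdict of Gianola et al. is current exactly when some $D$ admits one.

**Definition 5.** Let $\chi$ be an integrity constraint and $\sigma$ a quantifier-free pattern over row variables. Let $\mathcal D_N(M,\chi,\sigma)$ be the class of databases $D\supseteq M$ that satisfy $\chi$ and contain an $N$-solution of $\sigma$.

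The current verdict for $\psi$ after $\tau$ is *guaranteed* if, for some $N\geq1$, every database in $\mathcal D_N(M,\chi,\sigma)$ admits a flip. The least such $N$ is the *threshold*.

The classes $\mathcal D_N$ shrink as $N$ grows.

**Indiscernibles.** A family indexed by $T_{\mathbb Q}$ is *indiscernible* if tuples of nodes of equal shape carry values that satisfy the same formulas. These formulas may contain constants for all real numbers.

The Ramsey theorem for trees states that for all $h,k,n,r$ there is an $N$ such that every $r$-colouring of the copies of $T_k$ in $T_N$ is constant inside some copy of $T_n$. This is the Ramsey property of convexly ordered ultrametric spaces [Nguyen Van Thé, 2009]. By compactness it has the following standard consequence, cf. [Kim et al., 2014].

**Fact 6.** If for every $N$ some model of a first-order theory contains an $N$-solution of $\Phi$, then some model of that theory contains an indiscernible full solution.

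We also use Tarski's theorem: real closed fields have effective quantifier elimination, and every real closed extension of $\mathbb R$ is an elementary extension.

## 3 Ramsey Quantifiers for Real Arithmetic

This section does not involve databases. It establishes the following result, with auxiliary proofs in Appendix A.

**Theorem 7.** Let $\Phi$ be a pattern in the language of ordered fields, with additional free variables $p$. One can compute a quantifier-free formula $\mathrm{Ram}(\Phi)(p)$ that holds of a real tuple $p$ iff $\Phi(p)$ is unbounded in $\mathbb R$.

The idea is to change coordinates so that a single term dominates each polynomial in $\Phi$. All interaction between different vectors is then a linear condition on orders of magnitude. The remaining nonlinear conditions concern one vector at a time, and ordinary quantifier elimination handles them.

**Valued extensions.** A *valued extension* is a real closed field $K\supsetneq\mathbb R$ with its natural valuation $v\colon K^\times\to\Gamma$. Thus $v(ab)=v(a)+v(b)$, and

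$$v(a)\ge v(b)\iff |a|\le n|b|\text{ for some }n\in\mathbb N.$$

The value group $\Gamma$ is a nontrivial divisible ordered abelian group. If exactly one nonzero term of a sum has least valuation, the sum has the sign and valuation of that term. Only to make $v$ total, we put $v(0)=0$. Then $v$ vanishes on $\mathbb R$.

Formulas may now have both field variables and group variables. We need the following form of the theorem of Cherlin and Dickmann [1983].

**Fact 8.** Every formula is equivalent, in all valued extensions, to a computable Boolean combination of:

- sign conditions on integer polynomials $P$ in the field variables;
- homogeneous integer linear inequalities in the group variables and terms $v(P)$.

Comparisons of valuations are determined by the ordered-field formulas that a tuple satisfies. Hence a family of field elements that is indiscernible in the ordered field remains so when $v$ is added.

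The next lemma provides the coordinates.

**Lemma 9.** Let $K$ be a valued extension, and let $(u_i)_{i\in\mathbb Q}$ be an indiscernible sequence of nonzero vectors in $K^n$ whose span has dimension $m$. The span has a basis $c_1,\dots,c_m$ such that, for $0<i<1$,

$$u_i=\sum_{j=1}^m y_{i,j}\,c_j\qquad\text{with all }y_{i,j}>0,$$

and $v(y_{i,j'})-v(y_{i,j})$ is strictly decreasing in $i$ whenever $j<j'$. The basis is defined from finitely many $u_i$ with $i\in\mathbb Z$, by a formula that depends only on the type of the sequence.

**Removing one level of field variables.** Suppose that $\Phi$ has field variables only at depths at most $\ell$, where $\ell\ge1$. Group variables may occur at any depth. Put $\Phi$ in the form of Fact 8.

Let $S$ be the set of nodes of depth $\ell$ in $T_k$, and let $x_s$ be the field variables at $s\in S$. Let $u(x)$ list all monomials in $x$, including $1$, up to the largest degree occurring in $\Phi$. Write $n$ for its length. Every polynomial $P$ of $\Phi$ is a multilinear form in the vectors $u(x_s)$, $s\in S$, with coefficients that are polynomials in $p$ and the variables of smaller depth.

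Give each node $t$ of depth $\ell-1$ a new $n\times n$ matrix $C_t$ of field variables. Substituting $C_ty_s$ for $u(x_s)$, where $t$ is the parent of $s$, turns $P$ into

$$\sum_{J\colon S\to\{1,\dots,n\}}Q_J\prod_{s\in S}y_{s,J(s)}.\tag{1}$$

Each $Q_J$ is a polynomial in $p$ and in field variables of depth less than $\ell$. Finally, give each $s\in S$ a new tuple $\gamma_s$ of $n$ group variables, and put

$$w_J=v(Q_J)+\sum_{s\in S}\gamma_{s,J(s)}.$$

**Definition 10.** The pattern $\Phi^\downarrow$ is the conjunction of the following conditions.

1. For each $s\in S$ with parent $t$, there are $x$ and $y$ such that $u(x)=C_ty$, and $y_j>0$ and $v(y_j)=\gamma_{s,j}$ for all $j$.
2. For each $P$, the values $w_J$ with $Q_J\ne0$ are pairwise distinct.
3. $\Phi$ holds when the sign and valuation of each $P$ are replaced by the sign of $Q_J$ and by $w_J$, where $J$ minimizes $w_J$ subject to $Q_J\neq0$. If all $Q_J$ vanish, both are replaced by $0$.

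The pattern $\Phi^\downarrow$ has field variables only at depths less than $\ell$.

**Lemma 11.** Let $K$ be a valued extension and $p$ a real tuple.

1. If $\Phi^\downarrow(p)$ is unbounded in $K$, so is $\Phi(p)$.
2. If $\Phi(p)$ has an indiscernible full solution in $K$, so does $\Phi^\downarrow(p)$.

A pattern is *linear* if it is a Boolean combination of homogeneous integer linear inequalities. All nontrivial divisible ordered abelian groups satisfy the same sentences, so a linear pattern is unbounded in $\Gamma$ iff it is unbounded in $\mathbb R$.

**Lemma 12.** Unboundedness of linear patterns is decidable.

*Proof of Theorem 7.* Put $\Phi_h=\Phi$ and $\Phi_{\ell-1}=\Phi_\ell^\downarrow$. For real $p$, we claim that $\Phi(p)$ is unbounded in $\mathbb R$ iff $\Phi_0(p)$ is unbounded in some valued extension.

If $\Phi(p)$ is unbounded, Fact 6 gives an indiscernible full solution in a real closed extension of $\mathbb R$, which we may take to be proper. Equip it with its natural valuation and apply Lem. 11(2) $h$ times. The converse follows from Lem. 11(1) and Tarski's theorem.

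Besides $p$, the only field variables of $\Phi_0$ are those at the root, say $x$. Put $\Phi_0$ in the form of Fact 8, with polynomials $q_1(x,p),\dots,q_r(x,p)$. For each sign vector $\eta\in\{-1,0,1\}^r$, form a pattern $\Psi_\eta$ as follows. Fix the sign of each $q_i$ to $\eta_i$, replace $v(q_i)$ by a new group variable $\delta_i$ at the root, and add the conjunct

$$\exists x\ \bigwedge_i\big(\operatorname{sign}q_i(x,p)=\eta_i\ \wedge\ v(q_i(x,p))=\delta_i\big).$$

All copies of $T_k$ share the root. So for $N\ge k$, the pattern $\Phi_0$ has an $N$-solution iff some $\Psi_\eta$ has one. There are finitely many $\eta$, and solutions restrict to smaller trees. Hence $\Phi_0$ is unbounded iff some $\Psi_\eta$ is.

Apply Fact 8 to each $\Psi_\eta$. The remaining polynomials involve only $p$, so their valuations are $0$. Once their signs are fixed, each $\Psi_\eta$ is a linear pattern that does not depend on $K$. Using Lem. 12, let $\mathrm{Ram}(\Phi)$ be the disjunction of those sign conditions on $p$ under which some $\Psi_\eta$ is unbounded. ∎

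Following Bukh and Matoušek, call a set of predicates $\Phi_1,\dots,\Phi_r$ on $k$-tuples of points *Erdős–Szekeres* if the following holds for every $n$. Every sufficiently long sequence of points has an $n$-term subsequence on which a single $\Phi_i$ holds for all increasing $k$-tuples.

**Corollary 13.** Given $d$, $k$ and finitely many semialgebraic predicates on $(\mathbb R^d)^k$ with rational coefficients, it is decidable whether they form an Erdős–Szekeres set.

*Proof.* If $\bigwedge_i\neg\Phi_i$ is unbounded, its solutions show that the set is not Erdős–Szekeres. Otherwise, colour each increasing $k$-tuple by the least $i$ for which $\Phi_i$ holds, or by "none". Ramsey's theorem gives long monochromatic subsequences, and their colour cannot be "none". Now apply Thm. 7 with $h=1$. ∎

## 4 Monitoring Technique

We first pass from arithmetic to databases and then handle the temporal dimension. The proofs of both steps are in Appendix B. From now on, constraints may mention rows of $M$ as constants.

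Let $z_s$ be the variables that $\sigma$ associates with a node $s\in T_{\mathbb Q}$. A *name* located at $s$ is a term obtained by applying zero or more keys to a variable of $z_s$. Rows of $M$ also count as names, located at the root. By acyclicity, each node carries finitely many names.

Automorphisms of $T_{\mathbb Q}$ act on names by moving their nodes. Two tuples of names have the same *shape* if such an automorphism maps one to the other. Again there are finitely many shapes of each length, and they can be listed.

**Theorem 14.** Regard the column values of $M$ as a tuple $p$ of real parameters. From the rest of $M$, and from $\chi$ and $\sigma$, one can compute a quantifier-free formula $\mathrm{Large}(M,\chi,\sigma)(p)$ that holds iff $\mathcal D_N(M,\chi,\sigma)\ne\emptyset$ for every $N$.

We cannot apply this directly to the absence of flips, since flips have no length bound in general. They do have one in the databases that matter for refuting a guarantee.

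Let $L$ be the number of states of $\mathcal A_\psi$ times the number of shapes of $|V|$-tuples of names. By unfolding the semantics of $\psi$, we obtain an integrity constraint $\chi_L$ stating that there is no flip of length at most $L$.

**Lemma 15.** The current verdict is not guaranteed iff $\mathcal D_N(M,\chi\wedge\chi_L,\sigma)\neq\emptyset$ for every $N$.

We obtain the following procedure.

> **procedure** GUARANTEE$(\psi,\tau,\chi,\sigma)$
> 1. Let $M$ be the database of $\tau$ and $p$ its column values.
> 2. Compute $L$ and $\chi_L$.
> 3. If $\mathrm{Large}(M,\chi\wedge\chi_L,\sigma)(p)$ holds, return "not guaranteed".
> 4. For $N=1,2,\dots$: if every database in $\mathcal D_N(M,\chi,\sigma)$ admits a flip, return "guaranteed with threshold $N$".

**Correctness.** We can now state the main result on monitoring.

**Theorem 16.** Under Assumptions 3, for every quantifier-free property $\psi$, integrity constraint $\chi$, quantifier-free pattern $\sigma$ and trace $\tau$ with real algebraic column values, GUARANTEE terminates and decides whether the current verdict is guaranteed. If it is, the procedure returns the threshold.

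Moreover, if the column values of $M$ vary over $\mathbb R$ while everything else is fixed, the values for which the verdict is guaranteed are defined by a computable quantifier-free formula.

*Proof.* Line 3 is correct by Thm. 14 and Lem. 15. Neither $L$ nor the formula $\chi_L$ depends on $p$, so the negation of the formula in Line 3 proves the last claim.

It remains to carry out the test in Line 4. Suppose that $D\in\mathcal D_N(M,\chi,\sigma)$ admits no flip. The substructure generated by $M$ and an $N$-solution of $\sigma$ belongs to the same class, because $\chi$ is universal. It admits no flip either, and its size is at most the number of names located in $T_N$.

So only databases of this bounded size need to be examined. Enumerate their non-numeric parts, together with truth values for all instances of the arithmetic atoms of $\psi$, $\chi$ and $\sigma$. Tarski's theorem decides which choices are realizable. Each choice determines membership in $\mathcal D_N$, and the existence of a flip is reachability in a finite graph.

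Line 4 is reached only if the verdict is guaranteed, so the loop terminates. ∎

A guarantee is vacuous if $\mathcal D_N(M,\chi,\sigma)$ is empty for large $N$. The formula $\mathrm{Large}(M,\chi,\sigma)$ detects this case.

Lem. 15 also yields a planning horizon. If the verdict is guaranteed, then for all sufficiently large $N$ every database in $\mathcal D_N(M,\chi,\sigma)$ admits a flip of length at most $L$.

## 5 Limits of Solvability

We consider three changes to the setting of Thm. 16. Each makes the problem undecidable.

**I. Some database in place of every database.** We adapt the counter-machine argument of Felli et al. [2023]. Take one table with one column. Three row variables point to rows holding the control state and the counters of a fixed two-counter machine with undecidable halting problem.

A machine step is a Boolean combination $\mathit{step}$ of linear atoms. Consider the property $\mathsf X_w\mathsf G\,\mathit{step}\wedge\mathsf F\,\mathit{halt}$ and a one-instant trace encoding a non-final initial configuration. Some extension of its database admits a flip iff the machine halts. So the original verdict is unsolvable under Assumptions 3, even for a fixed property.

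**II. Real-valued data variables.** Without Assumption 3(b), the three variables can hold the numbers themselves. Flips then do not depend on the database, and the verdict is guaranteed iff the machine halts.

**III. Cyclic keys.**

**Theorem 17.** Without Assumption 3(a), guarantees are undecidable, even without arithmetic.

*Proof.* It is undecidable whether a finite set of Wang tiles has a doubly periodic tiling [Gurevich and Koryakov, 1972]. Take one table with keys $f,g$ into itself and a unary relation for each tile. Let $\mathit{bad}(x)$ say that $x$ carries a tile and at least one of the following holds:

- $x$ carries a second tile;
- $f(x)$ carries no tile that matches horizontally;
- $g(x)$ carries no tile that matches vertically;
- $f(g(x))\ne g(f(x))$.

Let $M$ be a single untiled row, $\tau$ a one-instant trace, $\psi=\mathsf X\,\mathit{bad}(x)$ and $\chi=\top$. Let $\sigma$, with $h=0$, require a tiled row.

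In a database without flips, $f$ and $g$ are commuting maps on the finite set of tiled rows. Their powers are eventually periodic, so the rows $f^ig^j(z)$ for a tiled $z$ yield a doubly periodic tiling. Conversely, such a tiling gives a torus whose disjoint union with $M$ admits no flip. The verdict is therefore guaranteed iff there is no doubly periodic tiling. ∎

## 6 Conclusions

For acyclic databases and row variables, one can decide whether a current verdict is correct in every sufficiently large database that satisfies given universal constraints. Polynomial arithmetic over the reals needs no restriction. The underlying quantifier elimination also decides semialgebraic Erdős–Szekeres statements in every dimension.

We give no complexity bound, and the procedure has not been implemented. Our patterns describe hierarchies, such as many concerts with many tickets each. We leave open the case of grid-like assumptions, such as a price for every pair among many sellers and many products.

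## Appendix A: Ramsey Quantifiers

**Proof of Fact 8.** Cherlin and Dickmann show that real closed fields with a proper convex valuation ring have quantifier elimination in the language of ordered rings with valuation divisibility. The theory is recursively axiomatized, so the elimination is effective.

To treat group variables, write each as $v(z_i)$ with $z_i>0$ and eliminate quantifiers. The truth of the result is unchanged if each $z_i$ is multiplied by a positive real $\lambda_i$. For given arguments, choose $\lambda_1\gg\lambda_2\gg\dots\gg1$.

Consider an occurring polynomial $\sum_\alpha P_\alpha(x)\lambda^\alpha z^\alpha$ whose terms do not all vanish. Divide by a nonzero term $P_\alpha(x)z^\alpha$ of least valuation and take standard parts. The result is a nonzero real polynomial in $\lambda$, dominated by its lexicographically leading monomial.

So the sum has the sign and valuation of the lexicographically greatest among its nonzero terms of least valuation. That term, its sign and its valuation are determined by conditions of the two stated kinds. ∎

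**Proof of Lemma 9.** Let $W$ be the span. Some $m$ of the vectors are independent, so by indiscernibility any $m$ with distinct indices form a basis. Let $[\cdots]$ be the determinant on $W$ normalized by $[u_1,\dots,u_m]=1$.

Put $l_j=j-m$ and $r_j=j$ for $1\le j<m$. Define linear forms on $W$ by

$$e_j(u)=[u_{l_1},\dots,u_{l_{j-1}},\,u,\,u_{r_j},\dots,u_{r_{m-1}}],\qquad 1\le j\le m.$$

For $0<i<1$, the value $e_j(u_i)$ is nonzero and its sign does not depend on $i$.

Fix $j<m$. For increasing indices in $[l_j,r_j]$, put

$$\langle a,b\rangle=[u_{l_1},\dots,u_{l_{j-1}},u_a,u_b,u_{r_{j+1}},\dots,u_{r_{m-1}}],\qquad X_{abcd}=\frac{\langle a,c\rangle\langle b,d\rangle}{\langle a,b\rangle\langle c,d\rangle}.$$

The brackets are nonzero. They are determinants in a two-dimensional quotient of $W$, so

$$\langle a,c\rangle\langle b,d\rangle=\langle a,b\rangle\langle c,d\rangle+\langle a,d\rangle\langle b,c\rangle.$$

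Hence $X_{abcd}\notin\{0,1\}$. For $a<b<c<d<e$, substitution gives

$$X_{abde}=X_{abce}\,X_{acde},\tag{2}$$

$$X_{abcd}=X_{abce}\,\frac{X_{bcde}}{X_{bcde}-1}.\tag{3}$$

By indiscernibility, all values of $X$ compare in the same way with any given rational. By (2) they are positive, and then by (3) they exceed $1$. If they were below $2$, the right side of (3) would exceed $2$, a contradiction. So they are at least $2$. By (2) they are then at least $4$, $16$, and so on. Thus $v(X_{abcd})<0$ for all increasing quadruples.

Now $e_{j+1}(u_i)/e_j(u_i)=\langle l_j,i\rangle/\langle i,r_j\rangle$. Passing from $i$ to $i'>i$ multiplies this ratio by $X_{l_j\,i\,i'\,r_j}$, so its valuation strictly decreases. Adding these valuations for consecutive $j$ gives the same conclusion for $e_{j'}(u_i)/e_j(u_i)$ whenever $j<j'$.

The forms $e_j$ are linearly independent. Indeed, for a nontrivial combination $\sum_j\kappa_je_j$, the nonzero terms $\kappa_je_j(u_i)$ have distinct valuations for all but finitely many $i\in(0,1)$, so their sum is nonzero.

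Negate those $e_j$ that are negative on these $u_i$, and let $c_1,\dots,c_m$ be the dual basis. Then $y_{i,j}=e_j(u_i)$ is as required. The construction depends only on $m$, the signs, and the indicated vectors with integer indices. ∎

**Proof of Lemma 11.** (1) Take an $N$-solution of $\Phi^\downarrow$ with $N\ge k$. Every node $s$ of depth $\ell$ lies in a copy of $T_k$, so we can fix witnesses $x_s,y_s$ for condition 1. On every copy, each $P$ then equals the sum (1). By condition 2, its sign and valuation are those used in condition 3. So $\Phi$ holds on every copy.

(2) For each node $t$ of depth $\ell-1$, apply Lem. 9 to $(u(x_{ti}))_{i\in\mathbb Q}$. These vectors are nonzero because $u$ contains the monomial $1$. The sequences have the same type for all $t$, so $m$ and the defining formula do not depend on $t$.

Let $C_t$ have the columns $c_1,\dots,c_m$, followed by zero columns. For $s=ti$ with $0<i<1$, let $y_s$ be the coordinates given by the lemma, padded with ones, and put $\gamma_{s,j}=v(y_{s,j})$.

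Discard the nodes whose $\ell$-th entry lies outside $(0,1)$, and identify $\mathbb Q\cap(0,1)$ with $\mathbb Q$ as an order. The resulting family is indiscernible. The new values are uniformly defined using children with integer indices, and adding those children to tuples of equal shape preserves equality of shape. Condition 1 holds by construction.

For condition 2, suppose that on some copy $w_J=w_{J'}$, where $J\ne J'$ and $Q_J,Q_{J'}\ne0$. By indiscernibility this holds on every copy. Choose $s$ with $J(s)\ne J'(s)$. Both indices are at most $m$, since selecting a zero column makes the coefficient vanish.

Change the last entry of $s$ slightly, moving its descendants with it, to obtain another copy. The coefficients $Q_J,Q_{J'}$ and all $\gamma_{s'}$ with $s'\ne s$ stay fixed. By Lem. 9, the difference $\gamma_{s,J(s)}-\gamma_{s,J'(s)}$ changes. This contradicts $w_J=w_{J'}$.

Condition 3 now follows from (1), condition 2 and the truth of $\Phi$. ∎

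**Proof of Lemma 12.** The existence of an $N$-solution is decidable, so the linear patterns that are not unbounded can be enumerated. It suffices to give checkable finite certificates for the others.

*Certificates.* A *scheme* consists of the following data.

- Disjoint finite sets of labels $E_0,\dots,E_h$. A *scale* is a pair $(j,s)$, where $s$ is a node of depth $\ell$ and $j\in E_\ell$.
- A strict linear order on scales, in which the comparison of $(j,s)$ with $(j',s')$ depends only on $j$, $j'$ and the shape of $(s,s')$.
- For each variable at a node $s$, a rational linear combination of scales at prefixes of $s$. The coefficients are the same for all nodes of equal depth.

The order is given by a finite table. Any three nodes lie in a copy of $T_3$, so it suffices to check the order axioms on $T_3$.

Give each formal combination of scales the sign of the coefficient of its greatest scale. This defines an ordered rational vector space, in which the scheme assigns values to all variables. A linear pattern $\Psi$ has the same truth value on every copy of $T_k$, and that value is computable. If it is true, $\Psi$ has a full solution in this space and is therefore unbounded in $\mathbb R$.

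*Every unbounded pattern has a scheme.* Let $\Psi$ be unbounded in $\mathbb R$. By Fact 6 it has an indiscernible full solution $(a_s)$ in a valued extension $K$, where we now read its variables as field elements.

If nonzero $a,b\in K$ have equal valuation, subtracting a suitable real multiple of $b$ from $a$ yields zero or raises the valuation. Consequently, the nonzero elements of a finite-dimensional real subspace $U\subseteq K$ attain exactly $\dim U$ valuations. Choosing one positive element for each gives a basis.

We process the depths $\ell=h,\dots,1$ in turn. Fix $t$ of depth $\ell-1$ and write $a_i$ for $a_{ti}$. Let $B$ be the real span of the entries of $a_0$ and $a_1$. For $0<i<1$, let $U_i$ be the real span of $B$ and the entries of $a_i$. Its elements have the form $z_i=x_i+b$, where $b\in B$ and $x_i=\lambda(a_i)$ for a real linear form $\lambda$. Call a valuation *new* if no nonzero element of $B$ attains it.

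*Claim: if $z_i\ne0$ and $v(z_i)$ is new, then $v(z_i)$ is strictly monotone in $i$.*

By indiscernibility, the hypothesis holds for all $i\in(0,1)$. The sequence $x_i$ is not constant, since otherwise $z_i\in B$. So it is strictly monotone, and one of two cases holds for all $\alpha<\beta<\gamma$.

- If $|x_\gamma-x_\beta|\ge|x_\beta-x_\alpha|$, put $z'_i=x_i-x_0$. Then $|z'_{i'}|\ge2|z'_i|$ for $0<i<i'<1$.
- If $|x_\gamma-x_\beta|<|x_\beta-x_\alpha|$, put $z'_i=x_i-x_1$. Then $|z'_i|\ge2|z'_{i'}|$ for $0<i<i'<1$.

Inserting intermediate indices replaces the factor $2$ by any power of $2$. So $v(z'_i)$ is strictly monotone. It is also new, since equality with the valuation of a fixed element of $B$ would hold for all $i$.

If $v(z_i)\ne v(z'_i)$, then $z_i-z'_i$ is a nonzero element of $B$ with a new valuation, which is impossible. This proves the claim.

For each new valuation of $U_i$, choose a positive element $\varepsilon_{j,ti}$ that attains it. These elements span $U_i$ together with $B$. By indiscernibility, the same real coefficients define them, and express the entries of $a_{ti}$, for all $t$ and all $i\in(0,1)$.

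Append $a_{t0}$ and $a_{t1}$ to the tuple $a_t$, and discard the nodes whose $\ell$-th entry lies outside $(0,1)$. As in Lem. 11, the family remains indiscernible. Continue with depth $\ell-1$. At the root, choose a positive basis with distinct valuations for the span of the entries.

Every original value at a node $s$ is now a fixed real combination of elements $\varepsilon_{j,t}$ with $t$ a prefix of $s$. All these elements have distinct valuations. At a single node this holds by construction. For $s\ne s'$, assume that $s$ is at least as deep as $s'$. Changing the last entry of $s$ slightly preserves the shape of $(s,s')$ but changes $v(\varepsilon_{j,s})$. Indiscernibility therefore excludes $v(\varepsilon_{j,s})=v(\varepsilon_{j',s'})$.

Ordering the scales by the size of $\varepsilon_{j,s}$ gives a scheme that satisfies $\Psi$, except that its coefficients are real. For a fixed order, satisfying $\Psi$ on $T_k$ is a Boolean combination of rational linear inequalities in those coefficients. So they can be chosen rational. ∎

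## Appendix B: Monitoring Technique

**Proof of Theorem 14.** Let $\sigma$ be a pattern on $T_k$. Choose $k'$ at least as large as $2$, $k$, the number of variables of $\chi$, and twice the arity of every relation.

Let $\rho$ assign a truth value to each relation symbol and each shape of argument names, in agreement with $M$ on tuples of its rows. There are finitely many such $\rho$.

For each name, introduce a real variable as its identifier and a real variable for each of its columns. For rows of $M$, use distinct integers as identifiers and $p$ as column values. An atom on names now has an arithmetic translation. Equality of rows becomes equality of identifiers, relation atoms are evaluated by $\rho$, and column terms become their variables.

Let $\Phi_\rho$ state the following for the names located in $T_{k'}$.

1. If two names of one sort have equal identifiers, their columns agree, and their images under each key have equal identifiers.
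2. Two argument tuples to which $\rho$ gives different values for some relation differ in an identifier.
3. All instances of $\chi$ hold.
4. $\sigma$ holds on every copy of $T_k$.

We show that $\bigvee_\rho\mathrm{Ram}(\Phi_\rho)$ is the required formula.

Take an $N$-solution of $\Phi_\rho$ with $N\ge k'$. Every instance of conditions 1–4 in $T_N$ lies in a copy of $T_{k'}$, so all of them hold. Identify names of the same sort that have equal identifiers. By conditions 1 and 2 the result is a database extending $M$. By conditions 3 and 4 it belongs to $\mathcal D_N(M,\chi,\sigma)$.

Conversely, suppose that all classes $\mathcal D_N$ are nonempty. Add to each sort an injective identifier column with the chosen values on $M$. Apply Fact 6 to $\sigma$ and the theory consisting of the elementary diagram of $\mathbb R$, the diagram of $M$, the constraint $\chi$, and injectivity of identifiers.

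In the resulting indiscernible solution, the truth of a relation atom on names depends only on their shape. This defines $\rho$. The identifiers and columns form a full solution of $\Phi_\rho$ in a real closed extension of $\mathbb R$. By Tarski's theorem, $\Phi_\rho$ is unbounded in $\mathbb R$. ∎

**Proof of Lemma 15.** A database without flips satisfies $\chi_L$, which proves one direction.

For the other, apply Fact 6 as above with $\chi\wedge\chi_L$ in place of $\chi$. Let $D^*$ consist of the rows denoted by names. It may be infinite, and its columns take values in a real closed extension of $\mathbb R$. It extends $M$ and satisfies the universal sentence $\chi\wedge\chi_L$.

We claim that $D^*$ admits no flip. Otherwise, let $\beta_1,\dots,\beta_n$ be a shortest one, so that $n>L$. Write each $\beta_i$ as a tuple of names, and let $q_i$ be the state of $\mathcal A_\psi$ after $\tau,\beta_1,\dots,\beta_i$. By the choice of $L$, there are $i<j$ such that $q_i=q_j$ and $\beta_i,\beta_j$ have the same shape.

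Choose an automorphism $g$ of $T_{\mathbb Q}$ with $g\beta_j=\beta_i$. By indiscernibility, applying $g$ to names preserves the truth of every atom. Therefore

$$\beta_1,\dots,\beta_i,\ g\beta_{j+1},\dots,g\beta_n$$

also leads the automaton to $q_n$. This is a shorter flip, a contradiction.

Now fix $N$, and restrict $D^*$ to the rows named in $T_N$. This finite structure extends $M$, satisfies $\chi$, contains an $N$-solution of $\sigma$, and admits no flip.

The atoms of $\psi$, $\chi$ and $\sigma$ have finitely many instances on its rows. By Tarski's theorem, its column values can be replaced by real numbers so that all these instances keep their truth values and the values on $M$ stay fixed. The result belongs to $\mathcal D_N(M,\chi,\sigma)$ and admits no flip. Since $N$ was arbitrary, the verdict is not guaranteed. ∎
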